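# Minimax Simulation Budgets for the Exclusion–Inclusion Gap in Convex Multiobjective Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many simulation replications are needed to solve a convex multiobjective stochastic optimization problem to exclusion–inclusion gap $\tau$. The $d$ objectives are bounded, Lipschitz, and convex on a known convex body in $\mathbb R^q$, and are observed only through independent replications with sub-exponential errors. Fix $d$, the feasible set, and the confidence level, and suppose $r=\min\{d,q\}\ge2$. Then the minimax budget is $\Theta(\tau^{-(r+3)/2}\ln(1/\tau))$, whereas every nonadaptive design needs at least order $\tau^{-(q+2)}$. Thus, each additional objective raises the exponent by one half until $d=q$, and further objectives do not raise it. The saturation comes from a topological theorem: a continuous family of approximate minimizers of weighted sums of at most $q$ objectives encloses a solution set for the full problem, with no loss of accuracy. When $d>q$, solving the problem is therefore polynomially cheaper than estimating the upper image of its Pareto set. For smooth, strongly convex objectives, we find the minimax budget jointly in the tolerance, the confidence level, and the number of objectives, and show that it grows logarithmically in $d$ for $d\ge q$. Only replications are counted, and returned points need not have been simulated.

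## 1 Introduction

An algorithm for multiobjective stochastic optimization (MOSO) uses noisy observations to select a set of alternatives for a decision-maker. The set should offer every attainable trade-off, up to a tolerance, and should contain no alternative that can be substantially improved on all objectives. Ondes and Hunter (2026) combine these requirements in the *exclusion–inclusion gap*, which equals the optimality gap when there is one objective.

For $d$ Lipschitz objectives in $q$ variables, they show that equal allocation over a low-dispersion design reaches gap $\tau$ under the infinity norm with a budget of order $\tau^{-(q+2)}\ln(d/\tau)$. The exponent is the single-objective one of Yakowitz et al. (2000). They propose this result as a baseline against which to measure the value of problem structure and of adaptive sampling.

We make that measurement for convex problems. With one convex objective, adaptive sampling removes $q$ from the exponent, and order $\tau^{-2}$ replications suffice up to logarithms (Agarwal et al. 2013, Belloni et al. 2015). Once the cost of global search is gone, the cost of having several objectives becomes visible. *We seek the exact order of that cost.*

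### 1.1 Approximation and Estimation Under Convexity

Deterministic convex multiobjective methods are usually assessed by counting scalarized subproblems. Order $\tau^{-(d-1)/2}$ exactly solved subproblems yield a polyhedral approximation of the upper image (Klamroth and Tind 2007, Ararat et al. 2023), in agreement with classical results for convex bodies (Dudley 1974, Bronshteyn and Ivanov 1975).

Under noise, Auer et al. (2016) and Kone et al. (2023) treat finitely many unstructured alternatives, and Dong et al. (2025) learn solution paths from gradients. Guntuboyina (2012) obtains the minimax squared-error rate $n^{-4/(d+3)}$ for estimating a convex body in $\mathbb R^d$ from $n$ noisy support-function values. That rate corresponds to ours when $d\le q$. However, a support-function oracle reports optimal values of scalarized problems, while a simulation reports only the objective values of a chosen decision. These results do not give the budget needed to return decisions with a small exclusion–inclusion gap.

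### 1.2 Efficient Sets and Subproblems with Few Objectives

Ward (1989) shows that the boundary of the efficient set of a convex problem consists of solutions to subproblems with at most $q$ objectives. Under a boundedness condition, these subproblems determine the full set. Malivert and Boissard (1994) describe the full set through half-lines, and we borrow that operation.

These results concern complete and exact solution sets, which simulation cannot supply. If an objective is nearly flat, an arbitrarily small estimation error can move the efficient set a large distance. We need a statement that accepts a single continuous family of approximate solutions, possibly far from all exact ones, and still controls the error on every objective. The exclusion–inclusion gap admits such a statement.

### 1.3 Contributions

Let $r=\min\{d,q\}$, let $\alpha\le1/4$ be the allowed failure probability, and let $\tau$ be sufficiently small. For bounded, Lipschitz, convex objectives observed through independent replications with sub-exponential errors, the minimax budget is

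$$
\Theta\big(\tau^{-(r+3)/2}\ln(\tau^{1-r}/\alpha)\big),
$$

with constants depending on $d$ and the feasible set (Theorem 2). The main structural tool is the enclosure theorem (Theorem 1).

If the objectives are also strongly convex and Hölder smooth of order $\beta\ge2$, with known parameters and a sufficiently small strong convexity modulus, the minimax budget is

$$
\Theta\big(\tau^{-(2\beta+r-1)/(2\beta-2)}\ln(d\,\tau^{1-r}/\alpha)\big),
$$

with constants independent of $d$ (Theorem 3). For $d=1$, this is the rate of Polyak and Tsybakov (1990).

Three further results concern the Lipschitz convex class. Estimating the upper image costs an extra factor of order $\tau^{-1/2}$ when $d>q\ge2$ (Proposition 2). Nonadaptive designs retain the exponent $q+2$ (Proposition 3). Finally, for $q\ge2$, no budget that is logarithmic in $d$ can have an exponent below $q+1$ (Proposition 4).

### 1.4 Notation and Terminology

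Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $e_k$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. We write $B(x,h)$ for a closed ball, $B=B(0,1)$, and $\mathbb S$ for the unit sphere of $\mathbb R^q$. A *convex body* is a compact convex set with nonempty interior. An *$\epsilon$-net* of a bounded set is a finite subset that comes within distance $\epsilon$ of each of its points.

For $A\subset\mathbb R^d$, let $A^\uparrow=\operatorname{cl}(A+\mathbb R^d_{\ge})$ and $A^\downarrow=\operatorname{cl}(A-\mathbb R^d_{\ge})$. Let $\mathbb D(A,A')=\sup_{y\in A}\inf_{y'\in A'}\|y-y'\|_\infty$, and let $\mathbb H$ be the associated Hausdorff distance. The weight simplex is $W=\{w\in\mathbb R^d_\ge: w\cdot\mathbf 1=1\}$, and $W_q$ consists of the weights with at most $q$ positive entries.

The positive constants $c,C,\tau_0$ may change between occurrences. They depend only on the feasible set, and hence on $q$, and on $\beta$ and $\mu$ where these appear. In Section 5 and Propositions 2 and 3, they may also depend on $d$.

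## 2 Convex MOSO Problem Context

We consider minimizing $f(x)=\mathbb E[F(x,\xi)]\in\mathbb R^d$ over a known convex body $\mathcal X\subset\mathbb R^q$. Let $\mathcal P\subseteq f(\mathcal X)$ be the Pareto set, and let $v(w)=\min_{x\in\mathcal X}w\cdot f(x)$ for $w\in W$. The numerical bounds in the following assumptions are normalizations.

**Assumption 1** (The Class $\mathcal C$). *Each $f_k:\mathcal X\to[-1,1]$ is convex and $1$-Lipschitz.*

**Assumption 2** (The Class $\mathcal C_{\beta,\mu}$). *Let $\beta\ge2$, $\mu>0$, and $n=\lceil\beta\rceil-1$. Assumption 1 holds, and each $f_k$ is $n$ times continuously differentiable near $\mathcal X$. On $\mathcal X$, $f_k$ is $\mu$-strongly convex, $\nabla f_k$ is $1$-Lipschitz, and $D^nf_k$ is $(\beta-n)$-Hölder with constant $1$.*

**Assumption 3** (Stochastic Error). *A replication at $x\in\mathcal X$ returns $F(x,\xi)$ for a fresh independent copy of $\xi$, and $\mathbb E\exp(|F_k(x,\xi)-f_k(x)|/2)\le2$ for all $x$ and $k$.*

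Assumptions 1 and 3 hold throughout. The latter allows dependence across objectives and includes standard normal errors. By Bernstein's inequality (Vershynin 2018), for $\epsilon,\alpha\in(0,1]$, averaging

$$
\lceil C\epsilon^{-2}\ln(2d/\alpha)\rceil \tag{1}
$$

replications gives $\hat F(x)$ with $\|\hat F(x)-f(x)\|_\infty\le\epsilon$, with probability at least $1-\alpha$ conditionally on the past. We call $\hat F(x)$ an *$(\epsilon,\alpha)$-estimate*. After enlarging $C$, we may round estimates to a finite grid. Our algorithms are then finite decision trees, so all their choices are measurable.

Let $S\subset\mathcal X$ be a nonempty finite returned set. Let $\mathcal X_m\supseteq S$ be a finite subset of $\mathcal X$ whose image has Pareto set $\mathcal P_m$. The gap of Ondes and Hunter (2026) is

$$
G(S)=\max\big\{\mathbb D(\mathcal P^\uparrow,f(S)^\uparrow),\ \mathbb D(\mathcal P^\uparrow,\operatorname{cl}(f(S)^{\downarrow c})\cap\mathcal P_m^\uparrow)\big\},
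$$

where the superscript $c$ denotes the complement. Using a $p$-norm instead changes $G$ by a factor of at most $d^{1/p}$. The next lemma shows that $G$ does not depend on $\mathcal X_m$.

**Lemma 1** (Pointwise Form of the Gap). *For $t\ge0$, $G(S)\le t$ if and only if both of the following hold.*

- **(E)** *For each $x\in\mathcal X$, some $s\in S$ satisfies $f(s)\le f(x)+t\mathbf 1$.*
- **(I)** *No $s\in S$ and $x\in\mathcal X$ satisfy $f(x)+t\mathbf 1<f(s)$.*

*Proof.* By compactness, $\mathcal P^\uparrow=f(\mathcal X)+\mathbb R^d_\ge$. If $U$ is closed and $U+\mathbb R^d_\ge=U$, then $y$ is within $t$ of $U$ in the infinity norm exactly when $y+t\mathbf 1\in U$. Hence $G(S)\le t$ means that every $f(x)+t\mathbf 1$ belongs to $f(S)^\uparrow$, to $\mathcal P_m^\uparrow$, and to $\operatorname{cl}(f(S)^{\downarrow c})$. The first membership is (E), and it implies the second. The third is (I). $\square$

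For infinite $S$, we take (E) and (I) as the meaning of $G(S)\le t$. We use three immediate consequences. If $G(S)\le t$, every $\epsilon$-net of $S$ has gap at most $t+\epsilon$. Condition (E) implies that $S$ contains a $t$-minimizer of $w\cdot f$ for each $w\in W$. Condition (I) holds if each point of $S$ is a $t$-minimizer of some $w\cdot f$.

The *minimax budget* $b^*(\tau,\alpha;\mathcal F)$ is the least $b$ for which some algorithm uses at most $b$ replications and returns a finite $S$ with $\mathbb P\{G(S)>\tau\}\le\alpha$, for every $f\in\mathcal F$ and every error model satisfying Assumption 3. Algorithms may be adaptive and randomized, and may return points they have not simulated.

## 3 Enclosing a Solution Set

For a compact set $\Gamma\subseteq\mathcal X$, define its *enclosure* as

$$
\operatorname{enc}(\Gamma)=\{x\in\mathbb R^q:\text{ every closed ray starting at }x\text{ meets }\Gamma\}.
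$$

Since $\mathcal X$ is closed and convex, $\Gamma\subseteq\operatorname{enc}(\Gamma)\subseteq\mathcal X$. For example, let the objectives be squared distances to three points in the plane. The three bi-objective efficient sets are the sides of a triangle. Their enclosure is the solid triangle, which is the full efficient set.

**Theorem 1** (Enclosure). *Let $f_1,\dots,f_d$ be continuous and convex on $\mathcal X$, and let $\epsilon\ge0$. Suppose $\phi:W_q\to\mathcal X$ is continuous and*

$$
w\cdot f(\phi(w))\le v(w)+\epsilon\qquad\text{for all }w\in W_q. \tag{2}
$$

*Then $\Gamma=\phi(W_q)$ satisfies $G(\operatorname{enc}(\Gamma))\le\epsilon$.*

*Proof.* We first prove (I). Suppose $s\in\operatorname{enc}(\Gamma)$ and $f(x)+\epsilon\mathbf 1<f(s)$. The ray from $s$ in direction $s-x$ contains some $\phi(w)$, so $s$ lies on the segment from $x$ to $\phi(w)$. Convexity and $f(x)<f(s)$ give $f(\phi(w))\ge f(s)>f(x)+\epsilon\mathbf 1$, which contradicts (2).

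To prove (E), fix $y\in\mathcal X$. If $y\in\operatorname{enc}(\Gamma)$, take $s=y$. Otherwise, $y\notin\Gamma$, and the radial projection $\pi(x)=(x-y)/\|x-y\|$ maps $\Gamma$ into $\mathbb S\setminus\{u_0\}$ for some $u_0\in\mathbb S$. The sets

$$
L_k=\{x\in\mathcal X:f_k(x)\le f_k(y)+\epsilon\}
$$

are compact and convex and contain $y$. It suffices to find a point of $\Gamma$ that lies in all of them. Suppose there is none. We reach a contradiction in three steps.

First, the relatively open sets $O_k=\mathbb S\setminus\pi(\Gamma\cap L_k)$ cover $\mathbb S$. Indeed, suppose $u$ belongs to none of them, and let $x$ be the point of $\Gamma$ nearest to $y$ on the ray from $y$ in direction $u$. For each $k$, $x$ lies between $y$ and a point of $L_k$. Hence $x\in\bigcap_kL_k$, contrary to our supposition.

Second, there is a continuous map $\nu:\mathbb S\to W_q$ such that $\nu_k(u)>0$ implies $u\in O_k$. By the Lebesgue number lemma, we can triangulate $\mathbb S$ so finely that the closed star of each vertex lies in some $O_k$. Send the vertex to the corresponding $e_k$, and extend by barycentric coordinates. Every simplex has at most $q$ vertices, so the image lies in $W_q$.

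Third, $\mathbb S\setminus\{u_0\}$ is homeomorphic to $\mathbb R^{q-1}$, and $W_q$ is closed in $W$. By Tietze's theorem, $\pi\circ\phi$ extends to a continuous map $\psi:W\to\mathbb S$. Brouwer's theorem gives $w\in W$ with $w=\nu(\psi(w))$. This $w$ lies in $W_q$, so $\psi(w)=\pi(\phi(w))$. Whenever $w_k>0$, we have $\pi(\phi(w))\in O_k$, and thus $\phi(w)\notin L_k$. Therefore $w\cdot f(\phi(w))>w\cdot f(y)+\epsilon$, which contradicts (2). $\square$

The last step is in the spirit of Knaster et al. (1929). The set $W_q$ has dimension $r-1$, so Theorem 1 lets an algorithm confine its simulation effort to an $(r-1)$-parameter family of scalar problems. The enclosed points require no replications.

## 4 A Lower Bound on the Simulation Budget

We show that a set with a small gap reveals many separate local features of the objectives, each of which is expensive to learn. The following lemma uses the standard change-of-measure and second-moment methods (Kaufmann et al. 2016, Ingster and Suslina 2003).

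**Lemma 2** (Budget for Local Tests). *Let the errors be independent standard normal, let $B_1,\dots,B_N\subseteq\mathcal X$ be disjoint balls, and consider an algorithm with budget $b$.*

1. *Let $f^\theta$, $\theta\in\{0,1\}^N$, be problems such that changing $\theta_i$ changes $f^\theta(x)$ only for $x\in B_i$, and by at most $\Delta$ in Euclidean norm. If the algorithm recovers each $\theta$ with probability at least $1-\alpha\ge3/4$, then $b\ge N\ln(N/\alpha)/(2\Delta^2)$.*
2. *Let $f^0$ and $f^{ij}$, $i\le N$, $j\le H$, be problems such that $f^{ij}-f^0$ vanishes outside $B_i$ and has norm at most $\Delta$. For each $i$, suppose different $j$ alter disjoint sets of objectives. If the algorithm decides whether $f=f^0$ with error probability at most $1/4$ on each of these problems, then $b\ge N\ln(H/4)/(4\Delta^2)$.*

*Proof.* Let $n_i$ be the number of replications in $B_i$. For Part 1, let $\hat\theta$ be the output, let $\theta^i$ be $\theta$ with entry $i$ flipped, and put $p_{\theta,i}=\mathbb P_{\theta^i}\{\hat\theta=\theta\}$. The chain rule and the data-processing inequality for relative entropy give

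$$
\tfrac12\Delta^2\,\mathbb E_\theta n_i\ \ge\ \mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\ \ge\ \tfrac34\ln(1/p_{\theta,i})-\ln2 .
$$

Under any one problem, the $N$ possible single-entry errors are disjoint events. Hence the average of $p_{\theta,i}$ over $(\theta,i)$ is at most $\alpha/N$. Averaging the display and applying Jensen's inequality yields $\Delta^2b/(2N)\ge\frac34\ln(N/\alpha)-\ln2\ge\frac14\ln(N/\alpha)$.

For Part 2, choose $i$ with $\mathbb E_0n_i\le b/N$, and let $t=4b/N$. Modify the algorithm to stop and declare $f\ne f^0$ rather than exceed $t$ replications in $B_i$. By Markov's inequality, it declares $f=f^0$ with probability at least $1/2$ under $f^0$. It does so with probability at most $1/4$ under each $f^{ij}$.

Let $\Lambda_j$ be the likelihood ratio of $f^{ij}$ to $f^0$ for the modified algorithm. The normal mean shifts for different $j$ are orthogonal at every step. Successive conditioning therefore gives $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$, and $\mathbb E_0\Lambda_j^2\le e^{t\Delta^2}$. Consequently,

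$$
\tfrac14\le\tfrac12\,\mathbb E_0\Big|H^{-1}\sum_j\Lambda_j-1\Big|\le\tfrac12\big(e^{t\Delta^2}/H\big)^{1/2},
$$

so $t\Delta^2\ge\ln(H/4)$. $\square$

In all lower-bound constructions, we translate and dilate the coordinates so that $2B\subseteq\mathcal X$. We also multiply the objectives by a small constant $\kappa>0$, independent of $d$ and $\tau$, so that the upper bounds in the assumptions hold in the original coordinates.

**Proposition 1** (Lower Bound). *For each $\beta\ge2$, there is $\mu_0=\mu_0(\mathcal X,\beta)>0$ such that, for all $\mu\le\mu_0$, $d\ge1$, $\tau\le\tau_0$, and $\alpha\le1/4$,*

$$
b^*(\tau,\alpha;\mathcal C_{\beta,\mu})\ge c\,\tau^{-(2\beta+r-1)/(2\beta-2)}\ln(d\,\tau^{1-r}/\alpha).
$$

*Proof.* Because $r\le q$, we can choose affinely independent points $a_1,\dots,a_r$ in $B\cap\{x_q=0\}$. Set $a_{k+r}=a_k$. The objectives then contain $H=\lfloor d/r\rfloor$ disjoint blocks of $r$ consecutive indices. For $h\le1$, choose $N\ge ch^{1-r}$ points $z_i\in\operatorname{conv}\{a_1,\dots,a_r\}$ such that the balls $B_i=B(z_i,h)$ are disjoint.

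Fix a $C^\infty$ function $\chi$ supported in $B$ such that $\|\nabla^2\chi\|\le1/2$ and $\chi(u)=\rho u_q$ on $\frac12B$, for some $\rho\in(0,1/4]$. For signs $\sigma_{ik}\in\{-1,1\}$, define

$$
f_k(x)=\kappa\Big[\tfrac12\|x-a_k\|^2+\sum_{i=1}^N\sigma_{ik}\,h^\beta\chi\big((x-z_i)/h\big)\Big]. \tag{3}
$$

The Hessian of $f_k$ lies between $\kappa I/2$ and $3\kappa I/2$. The $n$th derivative of the sum is bounded by $Ch^{\beta-n}$ and is $Ch^{\beta-n-1}$-Lipschitz, so it is $(\beta-n)$-Hölder with constant $C$. Thus $f\in\mathcal C_{\beta,\mu_0}$ for suitable $\kappa$ and $\mu_0$.

On $B(z_i,h/2)$, the sum in (3) equals $\sigma_{ik}\delta x_q$, where $\delta=\rho h^{\beta-1}\le h/4$. Choose $h$ so that $\tau=\kappa\delta^2/4$, and let $D_i=B(z_i+\delta e_q,\delta)$. Any $S$ with $G(S)\le\tau$ has the following two properties.

(a) *If $\sigma_{ik}=1$ for all $k$, then $S$ misses $D_i$.* For $s\in D_i$, we have $s_q\ge0$, and both $s$ and $s-\delta e_q$ lie in $B(z_i,h/2)$. Hence, for every $k$,

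$$
f_k(s)-f_k(s-\delta e_q)=\kappa(\delta s_q+\delta^2/2)\ge2\tau ,
$$

and (I) excludes $s$ from $S$.

(b) *If $\sigma_{ik}=-1$ for all $k$ in some block, then $S$ meets $D_i$.* Choose $w\in W$ supported on that block with $\sum_kw_ka_k=z_i$. Then $w\cdot f$ is $(\kappa/2)$-strongly convex and stationary at $z_i+\delta e_q$. Its $\tau$-minimizers lie within $2\sqrt{\tau/\kappa}=\delta$ of that point. By (E), $S$ contains one of them.

Now let the first block have sign $-1$ at $z_i$ exactly when $\theta_i=1$, with all other signs equal to $1$. By (a) and (b), $S$ determines $\theta$. Part 1 of Lemma 2 applies with $\Delta^2\le Ch^{2\beta}$, since a block has at most $q$ objectives.

Next, let $f^0$ have all signs equal to $1$, and let $f^{ij}$ reverse the signs of block $j$ at $z_i$. Then $S$ determines whether $f=f^0$, and Part 2 applies. Together, the two parts give

$$
b^*\ge c\,h^{-(2\beta+r-1)}\max\{\ln(N/\alpha),\ln(H/4)\}.
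$$

The result follows from $h=\Theta(\tau^{1/(2\beta-2)})$, $H\ge d/(2q)$, and $\ln(N/\alpha)\ge\ln4$. $\square$

The proof uses both components of the gap: exclusion forces a returned point into $D_i$, and inclusion forbids one. It also uses a direction $e_q$ transverse to the simplex containing the $z_i$, which is why at most $q$ objectives contribute to the exponent.

## 5 Analysis of an Enclosure Algorithm for Convex Objectives

We now attain the lower bound for $\beta=2$ on the whole class $\mathcal C$, without smoothness or strong convexity.

### 5.1 Solving One Scalarized Problem

For $R\ge1$, call $g(x)=\Psi(x,f(x))$ an *$R$-scalarization* if $\Psi$ is known and $R$-Lipschitz in its second argument under the infinity norm, and $g$ is continuous and convex with $\max g-\min g\le R$. Convex minimization by localization from inexact values goes back to Nemirovski and Yudin (1983). We give a version that loses no logarithmic factor.

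**Lemma 3** (Scalar Budget). *For $\epsilon,\alpha\in(0,1]$, an $\epsilon$-minimizer of an $R$-scalarization can be found with probability at least $1-\alpha$ using at most $CR^2\epsilon^{-2}\ln(2/\alpha)$ replications.*

*Proof.* Let $\eta=192^{-q}$. Every convex body $K$ contains a set $Q(K)$ of at most $M=M(q)$ points that meets each compact convex subset of $K$ of volume at least $\eta\operatorname{vol}K$. To see this, use the theorem of John (1948) to place $K$ affinely between $B$ and $qB$. By the same theorem, such a subset contains an ellipsoid of volume at least $\eta q^{-q}\operatorname{vol}B$. Its semiaxes are at most $q$, so it contains a ball of radius $\eta q^{1-2q}$. The points of a sufficiently fine cubic lattice in $K$ therefore suffice.

Write $g^*=\min g$ and $L(\gamma)=\{x\in\mathcal X:g(x)\le g^*+\gamma\}$. Contracting toward a minimizer shows that

$$
\operatorname{vol}L(\lambda\gamma)\ge\lambda^q\operatorname{vol}L(\gamma)\qquad\text{for }0<\lambda\le1. \tag{4}
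$$

Let $J\ge0$ be the least integer with $2^J\epsilon\ge R$, and put $\gamma_j=2^{J-j}\epsilon$. Starting from $K_0=\mathcal X$, we maintain convex bodies $K_j\subseteq\mathcal X$ with

$$
L(\gamma_j)\subseteq K_j,\qquad \operatorname{vol}K_j\le24^q\operatorname{vol}L(\gamma_j). \tag{5}
$$

At stage $j=0,\dots,J$, write $\gamma=\gamma_j$ and $Q=Q(K_j)$, and obtain values $\hat g$ on $Q$ with errors at most $\gamma/8$. By (4) and (5), $Q$ meets $L(\gamma/8)$. Hence $\hat g^*=\min_Q\hat g$ lies in $[g^*-\gamma/8,\,g^*+\gamma/4]$, and a point attaining it is a $\gamma$-minimizer of $g$. At stage $J$, return that point. At earlier stages, set

$$
P=\operatorname{conv}\{x\in Q:\hat g(x)\le\hat g^*+\gamma\},\qquad K_{j+1}=\mathcal X\cap\big(\tfrac32P-\tfrac12P\big).
$$

To verify (5) at the next stage, let $L=L(\gamma/2)$. The error bounds give $Q\cap L\subseteq P\subseteq L(2\gamma)$. For $x\in L$, the set $\frac34x+\frac14L\subseteq L$ has volume at least $8^{-q}\operatorname{vol}L(\gamma)\ge\eta\operatorname{vol}K_j$, so it meets $P$. Thus $L\subseteq\frac43P-\frac13L$. In terms of support functions,

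$$
h_L(u)\le\tfrac43h_P(u)+\tfrac13h_L(-u).
$$

Substituting the same inequality for $-u$ gives $h_L(u)\le\frac32h_P(u)+\frac12h_P(-u)$. Therefore $L\subseteq K_{j+1}$.

The set $K_{j+1}$ lies in a translate of $\frac32(P-P)$. The inequality $\operatorname{vol}(P-P)\le4^q\operatorname{vol}P$ of Rogers and Shephard (1957) and (4) yield

$$
\operatorname{vol}K_{j+1}\le6^q\operatorname{vol}L(2\gamma)\le24^q\operatorname{vol}L(\gamma/2).
$$

Finally, compute the values $\hat g$ from $(\gamma_j/(8R),\,2^{j-J-1}\alpha/M)$-estimates. All are accurate with probability at least $1-\alpha$. If an inaccurate estimate leaves $K_{j+1}$ without interior, stop and return any point. By (1), the total budget is at most

$$
CR^2\epsilon^{-2}\sum_{i\ge0}4^{-i}\ln(2^{i+2}dM/\alpha)\le CR^2\epsilon^{-2}\ln(2/\alpha).\qquad\square
$$

### 5.2 Covering All Weights with Few Scalarizations

A grid of weighted sums with spacing $\sqrt\epsilon$ can leave an error of order $\sqrt\epsilon$ near a flat part of the Pareto set. We instead use the smoothed maximum of Nesterov (2005) with a grid of reference points, adapting the nearest-point construction of Dudley (1974) and Bronshteyn and Ivanov (1975).

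For a nonempty $I\subseteq\{1,\dots,d\}$, let $W_I$ be the weights supported on $I$. Fix $k_0\in I$, and let $Z_I$ be a $\sqrt\epsilon$-net of $\{z\in[-3,3]^I:z_{k_0}=0\}$ with $|Z_I|\le C\epsilon^{-(|I|-1)/2}$. With all vectors restricted to $I$, define

$$
g_{I,z}(x)=\max_{u\in W_I}\big\{u\cdot(f(x)-z)-\tfrac12\|u\|^2\big\}.
$$

Each $g_{I,z}$ is a maximum of convex functions and is a $2$-scalarization.

**Lemma 4** (Covering the Weights). *If $T\subset\mathcal X$ contains an $\epsilon$-minimizer of $g_{I,z}$ for each $z\in Z_I$, then it contains a $2\epsilon$-minimizer of $w\cdot f$ for each $w\in W_I$.*

*Proof.* Let $x_w$ minimize $w\cdot f$. The entries of $f(x_w)-w$ differ by at most $3$, and adding a multiple of $\mathbf 1$ to $z$ changes $g_{I,z}$ by a constant. Hence $T$ contains an $\epsilon$-minimizer $x$ of $g_{I,z}$ for some $z=f(x_w)-w+e$ with $\|e\|^2\le\epsilon$. Take $u=w$ for a lower bound, and drop the constraint on $u$ for an upper bound:

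$$
w\cdot f(x)-v(w)+\tfrac12\|w\|^2-w\cdot e\ \le\ g_{I,z}(x)\ \le\ g_{I,z}(x_w)+\epsilon\ \le\ \tfrac12\|w-e\|^2+\epsilon .
$$

Thus $w\cdot f(x)-v(w)\le\|e\|^2/2+\epsilon\le2\epsilon$. $\square$

### 5.3 The Minimax Budget

**Algorithm 1** (Enclosure). Set $\epsilon=\tau/6$ and $N=\sum_{|I|=r}|Z_I|$.

1. For each $I$ with $|I|=r$ and each $z\in Z_I$, apply Lemma 3 to $g_{I,z}$ with accuracy $\epsilon$ and failure probability $\alpha/(2N)$. Let $T$ be the set of outputs.
2. Obtain an $(\epsilon,\alpha/(2N))$-estimate $\hat F(x)$ at each $x\in T$.
3. For $w\in W_q$, define
$$
\lambda_x(w)=\Big(\epsilon+\min_{x'\in T}w\cdot\hat F(x')-w\cdot\hat F(x)\Big)_+,\qquad \phi(w)=\frac{\sum_{x\in T}\lambda_x(w)\,x}{\sum_{x\in T}\lambda_x(w)} .
$$
4. Return an $\epsilon$-net of $\operatorname{enc}(\phi(W_q))$.

**Theorem 2** (Minimax Budget for Convex Objectives). *Fix $\mathcal X$ and $d$, and let $r=\min\{d,q\}$. Uniformly over $\tau\le\tau_0$ and $\alpha\le1/4$,*

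$$
b^*(\tau,\alpha;\mathcal C)=\Theta\big(\tau^{-(r+3)/2}\ln(\tau^{1-r}/\alpha)\big),
$$

*and Algorithm 1 attains this order.*

*Proof.* The lower bound is Proposition 1 with $\beta=2$. Algorithm 1 simulates only in Steps 1 and 2. These use at most $CN\epsilon^{-2}\ln(4N/\alpha)$ replications, and $N\le C\tau^{-(r-1)/2}$. Both steps succeed with probability at least $1-\alpha$; suppose they do.

The denominator in Step 3 is at least $\epsilon$, so $\phi$ is continuous. Each $w\in W_q$ belongs to some $W_I$ with $|I|=r$. By Lemma 4, $\min_Tw\cdot\hat F\le v(w)+3\epsilon$. Hence $\lambda_x(w)>0$ implies $w\cdot f(x)\le v(w)+5\epsilon$. By convexity, $w\cdot f(\phi(w))\le v(w)+5\epsilon$. Theorem 1 bounds the gap of the enclosure by $5\epsilon$, so the returned net has gap at most $6\epsilon=\tau$. $\square$

Inverting the budget gives the following rates.

**Corollary 1** (Convergence Rates). *Fix $\mathcal X$, $d$, and $\alpha\le1/4$. As $b\to\infty$, the smallest gap that can be guaranteed on $\mathcal C$ with probability $1-\alpha$ has order $(b/\ln b)^{-2/(r+3)}$ if $r\ge2$, and order $b^{-1/2}$ if $r=1$.*

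For two objectives in ten variables, the budget exponent is $5/2$, compared with $12$ for equal allocation. The exponent $5/2$ also exceeds the single-objective exponent $2$. Thus, the agreement between single- and multiobjective rates found for global search does not persist under convexity.

## 6 Analysis of a Refinement Algorithm for Smooth, Strongly Convex Objectives

Algorithm 1 visits $\binom dr$ subsets of objectives. Under Assumption 2, we can reduce this dependence to $\ln d$ by refining only near the boundary of the efficient set, much as active learning methods refine near a decision boundary (Castro and Nowak 2008).

### 6.1 The Boundary Layer and Local Estimation

Define

$$
\zeta(x)=\max_{u\in\mathbb S}\ \min_k\ \nabla f_k(x)\cdot u .
$$

If $\zeta(x)\le0$, then $0\in\operatorname{conv}\{\nabla f_k(x)\}$ by separation, so $x$ minimizes a weighted sum. The layer on which $\zeta$ is nearly zero is thin, however many objectives there are.

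**Lemma 5** (Size of the Boundary Layer). *For $f\in\mathcal C_{\beta,\mu}$ and $h>0$, the set $\{x\in\mathcal X:|\zeta(x)|\le h\}$ is a union of at most $C(1+h^{1-q})$ sets of diameter at most $8h/\mu$, where $C$ does not depend on $d$.*

*Proof.* For each $x$ in the set, let $u_x$ attain $\zeta(x)$. Fix a $(\mu/4)$-net of $\mathbb S$, and group the points by a net point $\bar u$ within $\mu/4$ of $u_x$. Divide each group into columns parallel to $\bar u$ whose cross-sections have diameter at most $h$. This gives at most $C(1+h^{1-q})$ pieces.

Suppose one piece contains $x$ and $x'=x+te$, where $\|e\|=1$ and $t>8h/\mu$. Label the two points so that $e\cdot\bar u\ge0$. Then $\|e-\bar u\|\le2h/t\le\mu/4$, so $\|e-u_x\|\le\mu/2$. Strong convexity and the Lipschitz gradient give, for every $k$,

$$
(\nabla f_k(x')-\nabla f_k(x))\cdot u_x\ge\mu t-t\|e-u_x\|\ge\mu t/2 .
$$

Hence $\zeta(x')>\zeta(x)+4h$, a contradiction. $\square$

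**Lemma 6** (Local Gradient Estimates). *There are constants $M$ and $C_1$, independent of $d$, with the following property. For $f\in\mathcal C_{\beta,\mu}$, $x_0\in\mathcal X$, and $h\in(0,1]$, values of $f$ with componentwise errors at most $h^\beta$ at $M$ suitable points of $\mathcal X$ determine functions $\hat g_k$ such that $\|\hat g_k-\nabla f_k\|\le C_1h^{\beta-1}$ on $\mathcal X\cap B(x_0,h)$ for all $k$.*

*Proof.* Fix a finite $Y\subset\mathcal X$ on which interpolation by polynomials of degree at most $n$ is uniquely solvable. Let $p_k$ interpolate the observed values on $x_0+h(Y-x_0)\subset\mathcal X$, and let $t_k$ be the degree-$n$ Taylor polynomial of $f_k$ at $x_0$. The polynomial $y\mapsto(p_k-t_k)(x_0+h(y-x_0))$ is $O(h^\beta)$ on $Y$. By equivalence of norms, its gradient is $O(h^\beta)$ on $\mathcal X+B$. Thus $\nabla(p_k-t_k)=O(h^{\beta-1})$ on $B(x_0,h)$. Taylor's theorem gives the same bound for $\nabla(f_k-t_k)$ on $\mathcal X\cap B(x_0,h)$. Take $\hat g_k=\nabla p_k$. $\square$

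### 6.2 The Minimax Budget, Uniformly in the Number of Objectives

**Algorithm 2** (Refinement). Let $h_j=2^{-j}$ and $\delta_j=C_1h_j^{\beta-1}$, and let $J\ge0$ be the least integer with $4\delta_J^2\le\mu\tau$. Start with the undecided set $U_0=\mathcal X$ and the accepted set $A=\emptyset$. For $j=0,\dots,J$, do the following.

1. Choose a maximal $h_j$-separated subset of $U_j$, and apply Lemma 6 at each of its points with $h=h_j$. This gives estimates $\hat g_k$ on all of $U_j$, and a plug-in estimate $\hat\zeta$ of $\zeta$.
2. Retain $x\in U_j$ if and only if some $w\in W$ satisfies $\sum_kw_k\hat g_k(x)\cdot(x'-x)\ge-\delta_j\|x'-x\|$ for all $x'\in\mathcal X$.
3. Add the retained points with $\hat\zeta(x)\le-\delta_j$ to $A$. The other retained points form $U_{j+1}$.

Return a $(\tau/2)$-net of $A\cup U_{J+1}$.

**Theorem 3** (Minimax Budget for Smooth, Strongly Convex Objectives). *Fix $\mathcal X$, $\beta\ge2$, and $\mu\in(0,\mu_0]$. Uniformly over $d\ge1$, $\tau\le\tau_0$, and $\alpha\le1/4$,*

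$$
b^*(\tau,\alpha;\mathcal C_{\beta,\mu})=\Theta\big(\tau^{-(2\beta+r-1)/(2\beta-2)}\ln(d\,\tau^{1-r}/\alpha)\big).
$$

*Proof.* The lower bound is Proposition 1. For the upper bound, first suppose that all values used by Algorithm 2 have the accuracy required in Lemma 6.

Every efficient point minimizes a weighted sum, so the first-order optimality condition shows that Step 2 never discards it. Hence $A\cup U_{J+1}$ satisfies (E) with $t=0$. Points of $A$ have $\zeta\le0$ and minimize weighted sums. A point $x$ retained at stage $j$ with weight $w$ satisfies

$$
\nabla(w\cdot f)(x)\cdot(x'-x)\ge-2\delta_j\|x'-x\|\qquad\text{for all }x'\in\mathcal X. \tag{6}
$$

Let $x_w$ be the minimizer of $w\cdot f$. Strong convexity and (6) give

$$
w\cdot f(x)\le v(w)+2\delta_j^2/\mu,\qquad\|x-x_w\|\le2\delta_j/\mu. \tag{7}
$$

Thus $A\cup U_{J+1}$ satisfies (I) with $t=\tau/2$, and the returned net has gap at most $\tau$.

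Next, we show that $U_{j+1}$ is covered by $Ch_j^{1-r}$ sets of diameter at most $Ch_j$. Note that $\delta_j\le C_1h_j$. There are two cases.

- Suppose $d\le q$. Adding the strong convexity inequalities at $x_w$ and $x_{w'}$ gives $\|x_w-x_{w'}\|\le\|w-w'\|_1/\mu$. By (7), $U_{j+1}$ lies within $Ch_j$ of a Lipschitz image of the $(d-1)$-dimensional simplex, which gives the cover.
- Suppose $d>q$. If $x\in U_{j+1}$ is interior to $\mathcal X$, then (6) gives $\zeta(x)\le\|\nabla(w\cdot f)(x)\|\le2\delta_j$. Since $x$ was not accepted, $\zeta(x)>-2\delta_j$. Lemma 5 covers these points. The boundary of $\mathcal X$ is a Lipschitz image of $\mathbb S$, so it has a cover of the same order.

Stage $j$ therefore needs values at no more than $N_j=C_2h_j^{1-r}$ points, where $C_2$ depends only on $\mathcal X$, $\beta$, and $\mu$. We stop and return any point if this count would be exceeded or if the final set is empty. At stage $j$, use $(h_j^\beta,\,2^{j-J-1}\alpha/N_J)$-estimates. All are accurate with probability at least $1-\alpha$. By (1), the budget is at most

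$$
C\sum_{j=0}^Jh_j^{-(2\beta+r-1)}\ln\big(2^{J-j+2}dN_J/\alpha\big)\le Ch_J^{-(2\beta+r-1)}\ln(dN_J/\alpha).
$$

Substituting $h_J=\Theta(\tau^{1/(2\beta-2)})$ completes the proof. $\square$

## 7 Comparison with Other Tasks and Designs

We return to the class $\mathcal C$. The proofs for this section are in Appendix A. First, an algorithm might be asked to estimate the attainable objective values instead of selecting decisions.

**Proposition 2** (Estimating the Upper Image). *Fix $\mathcal X$ and $d$, and let $r'=\min\{d,q+1\}$. For $\tau\le\tau_0$ and $\alpha\le1/4$, the minimax budget over $\mathcal C$ for returning a set $\hat U$ with $\mathbb P\{\mathbb H(\hat U,\mathcal P^\uparrow)>\tau\}\le\alpha$ is $\Theta\big(\tau^{-(r'+3)/2}\ln(\tau^{1-r'}/\alpha)\big)$.*

When $d>q$, we have $r'=r+1$. An algorithm that attains Theorem 2 must therefore select its decisions without learning the upper image to the same tolerance.

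Second, call an algorithm *nonadaptive* if it chooses all simulation locations and replication counts before seeing any output. Its rule for selecting $S$ is arbitrary.

**Proposition 3** (Nonadaptive Designs). *Fix $\mathcal X$ and $d$. For $\tau\le\tau_0$, any nonadaptive algorithm with $\mathbb P\{G(S)>\tau\}\le1/4$ on all of $\mathcal C$ has budget at least $c\tau^{-(q+2)}$.*

Thus, the equal-allocation algorithm of Ondes and Hunter (2026) is within a logarithmic factor of the best nonadaptive method, even on convex problems.

Third, the constant in Theorem 2 cannot be made logarithmic in $d$.

**Proposition 4** (Many Nonsmooth Objectives). *Let $q\ge2$. There are $c,C,\tau_0$ depending only on $\mathcal X$ such that $b^*(\tau,1/4;\mathcal C)\ge c\tau^{-(q+1)}$ whenever $\tau\le\tau_0$ and $d\ge C\tau^{1-q}$.*

Since $q+1>(q+3)/2$, the uniformity in $d$ of Theorem 3 requires regularity beyond Assumption 1.

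## 8 Concluding Remarks

For convex objectives observed through independent replications, the budget exponent under the exclusion–inclusion gap is governed by $\min\{d,q\}$. Simulation is needed only to solve the subproblems with at most $q$ objectives, and convexity supplies the remaining alternatives.

These results concern simulation effort. The constants grow rapidly in $q$, and we do not claim that the geometric steps are computationally efficient. The lower bounds do not cover oracles that provide gradients or allow common random numbers. For the class $\mathcal C$ with $q\ge2$, the best exponent compatible with logarithmic growth in $d$ lies between $q+1$ and $q+2$, and we have not determined it.

## A Proofs of the Comparison Results

The lower bounds use standard normal errors and the conventions stated before Proposition 1.

### A.1 Proof of Proposition 2

For the upper bound, let $\epsilon=\tau/3$. We first find, with failure probability at most $\alpha/2$, a set $T$ of at most $C\epsilon^{-(r'-1)/2}$ points that contains a $2\epsilon$-minimizer of every weighted sum. If $d\le q+1$, apply Lemmas 3 and 4 with $I=\{1,\dots,d\}$.

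If $d>q+1$, apply Lemma 3 to $g_z(x)=\sum_kf_k(x)+\frac12\|x-z\|^2$ for each $z$ in a $\sqrt\epsilon$-net of $\mathcal X+dB$ of size at most $C\epsilon^{-q/2}$. Given $w$, let $x_w$ minimize $w\cdot f$. The function $\sum_k(1-w_k)f_k$ is convex and $d$-Lipschitz, so it has a subgradient $a$ at $x_w$, relative to $\mathcal X$, with $\|a\|\le d$. Choose a net point $z=x_w+a+e$ with $\|e\|^2\le\epsilon$. An $\epsilon$-minimizer $x$ of $g_z$ satisfies

$$
\epsilon\ge g_z(x)-g_z(x_w)\ge w\cdot f(x)-v(w)+\tfrac12\|x-x_w\|^2-e\cdot(x-x_w)\ge w\cdot f(x)-v(w)-\epsilon/2 ,
$$

as required.

Now take $(\epsilon,\alpha/(2|T|))$-estimates on $T$, and return $\hat U=\operatorname{conv}\hat F(T)+\mathbb R^d_\ge$. By separation,

$$
\mathcal P^\uparrow=\{y:w\cdot y\ge v(w)\text{ for all }w\in W\}.
$$

The set $\hat U$ has the same form with $\min_Tw\cdot\hat F$ in place of $v(w)$. These two quantities differ by at most $3\epsilon$, so $\mathbb H(\hat U,\mathcal P^\uparrow)\le\tau$. The budget is computed as in Theorem 2.

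For the lower bound, choose affinely independent $a_1,\dots,a_{r'}\in B$, and repeat them periodically. Choose $N\ge ch^{1-r'}$ disjoint balls $B(z_i,h)$ centered in their convex hull. Let $\chi$ be smooth and supported in $B$, with $\|\nabla^2\chi\|\le1/2$ and $\chi=\rho>0$ near $0$. For $\theta\in\{0,1\}^N$, set

$$
f_k(x)=\kappa\Big[\tfrac12\|x-a_k\|^2+\sum_i\theta_ih^2\chi((x-z_i)/h)\Big],\qquad\text{where }\kappa\rho h^2=3\tau .
$$

If $\sum_kw_ka_k=z_i$, the convex function $w\cdot f$ is stationary at $z_i$. Hence $v(w)$ is a known constant plus $3\tau\theta_i$. A successful $\hat U$ determines every $v(w)$ to within $\tau$, and so determines $\theta$. Apply Part 1 of Lemma 2 with $\Delta\le C\tau$. $\square$

### A.2 Proof of Proposition 3

Let $R=12\tau/\kappa$. The set $\mathcal X$ contains at least $c\tau^{-q}$ disjoint balls of radius $R$. The design does not depend on $f$, so one such ball $B(z,R)$ receives at most $Cb\tau^q$ replications in expectation under every problem. Consider the two problems in which all objectives equal

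$$
g_\pm(x)=\kappa\max\big\{\|x-z\|,\ \tfrac12\big(R\pm(x_1-z_1)\big)\big\}.
$$

These functions agree outside $B(z,R)$ and differ by at most $12\tau$ inside it. We have $g_\pm(z\mp Re_1/3)=4\tau$, while $g_\pm\ge6\tau$ on the half-space $\pm(x_1-z_1)\ge0$. By (I), any point of a successful $S$ identifies the sign. The relative entropy between the two experiments must therefore exceed a positive absolute constant. It is at most $Cb\tau^{q+2}$. $\square$

### A.3 Proof of Proposition 4

Let $R=50\tau/\kappa\le1$. Choose $N=\Theta(\tau^{1-q})$ points $z_i\in\mathbb S$ such that the balls $B(z_i,R)$ are disjoint. For suitable $C$, we have $N\le d$. Put $\ell_i(x)=z_i\cdot(x-z_i)$. For signs $\sigma_i\in\{-1,1\}$, define

$$
f_i(x)=\kappa\max\big\{\|x-z_i\|+(\|x\|-1)_+,\ \tfrac12(R+\sigma_i\ell_i(x))\big\},\qquad i\le N .
$$

Let all remaining objectives equal $\kappa(\|x\|-1)_+$. Outside $B(z_i,R)$, the first term attains the maximum in $f_i$. Hence changing $\sigma_i$ changes $f$ only in that ball, and by at most $50\tau$. Let

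$$
D_i=\{x\in B(z_i,R/2):\ell_i(x)\ge R/10\},
$$

and suppose $G(S)\le\tau$.

If $\sigma_i=-1$, then $f_i((1+R/5)z_i)=2\kappa R/5$. By (E), some $s\in S$ has $f_i(s)\le21\kappa R/50$. Bounding each term of the maximum shows that $s\in D_i$.

If $\sigma_i=1$ and $s\in D_i$, let $s'=s/\|s\|$ and $t=\|s\|-1\ge\ell_i(s)\ge R/10$. The point $s'$ is the projection of $s$ onto $B$, so $\|s'-z_j\|\le\|s-z_j\|$ for all $j$. In particular, both points lie in $B(z_i,R/2)$, and hence outside the other balls. Moving from $s$ to $s'$ lowers every first term by at least $t$, and it lowers $\ell_i$ by $t\,z_i\cdot s'\ge t/2$. Every objective therefore decreases by at least $\kappa t/4>\tau$. By (I), $s\notin S$.

Thus $S$ meets $D_i$ exactly when $\sigma_i=-1$. Part 1 of Lemma 2 gives $b\ge cN\tau^{-2}$. $\square$
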